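# Containment Control of Multi-Agent Systems with Noisy Measurements Based on a $PI^{n(t)}$-Type Approach: Sharp Growth Thresholds for Entire Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far beyond polynomial trajectories exact containment remains possible when relative positions are measured in Gaussian white noise. The interaction topology is a fixed digraph in which every follower is reachable from a leader, and the followers are integrator chains of arbitrary orders. The leaders' trajectories and the disturbances are unknown entire functions of size $O(\exp\varphi(|z|))$, where the envelope $\varphi(R)\ge\max\{0,\log R\}$ is nondecreasing and convex in $\log R$. In continuous time with nondegenerate noise, containment of this whole class is achievable in mean square if and only if $\varphi(R)=o(\sqrt R)$, and almost surely if and only if $\varphi(R)=o(\sqrt{R/\log R})$. Sufficiency is obtained with a linear $PI^{n(t)}$-type algorithm, which has explicit time-varying gains and a growing number $n(t)$ of integral terms. It needs a common clock, but no communication and no knowledge of the graph. Necessity holds even for centralized nonlinear algorithms. For entire functions of order $\rho<1/2$ and bounded type, the optimal worst-case mean square error is $\Theta(t^{2\rho-1})$. The algorithm attains this rate if one bound on the graph is known, and loses an arbitrarily slowly growing factor otherwise. The sufficiency results are also proved in discrete time.

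## I. Introduction

In the containment problem of multi-agent systems (MASs), followers use local measurements to approach the convex hull of several leaders [1], [2]. Much of the difficulty comes from what the followers do not know about the leaders' motion. The work closest to this paper falls into three groups.

The first group concerns polynomial leaders. Cheng, Wang, Ren, Hou and Tan [3] introduced the $PI^n$-type algorithm, which feeds back the relative position and its first $n$ iterated integrals. Their main result [3, Theorem 1] gives containment with exact measurements, for leaders of known degree $n$ and disturbances of degree at most $n-1$. The gains depend on the Laplacian spectrum. With noise, [3, Theorem 5] gives convergence of the mean and boundedness of the second moment. High-order followers need derivative measurements or an exchange of estimates. Fixed-gain high-order protocols are also known to lose stability as networks grow [4].

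The second group attenuates noise by decreasing gains. Mean square and almost sure containment were obtained in [5] for stationary leaders, and for leaders whose velocities are proportional to the gain; see also [6]. In [7], the mean square rate $O(t^{-\beta})$, $0<\beta<1$, was proved for a leader whose state tends to a constant.

The third group weakens the prior knowledge of the motion. In [8], the leader model is replaced by boundedness assumptions with unknown constants. Chen [9] recently proposed activating integrators online. That design treats single integrators on an undirected graph with exact measurements. It uses a prescribed maximum order, a spectral bound and a max-consensus step.

These results leave a basic question open. Each additional integrator allows a richer motion to be followed, but it also admits more noise. How rich can the motion be if the containment error must still vanish? This paper answers the question for power series with infinitely many terms, on fixed digraphs in which every follower is reachable from a leader. The contributions are the following.

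1. A $PI^{n(t)}$-type algorithm is proposed. With one fixed choice of parameters, it achieves mean square and almost sure containment on every such graph, for all entire leaders and disturbances of order below $1/2$. Polynomials of all degrees are included.
2. The followers may have different integral orders and use only noisy relative positions, in continuous or discrete time.
3. In continuous time with nondegenerate noise, the exact growth thresholds are $o(\sqrt R)$ for mean square containment and $o(\sqrt{R/\log R})$ for almost sure containment.
4. In the same setting, the optimal mean square rate below the threshold is determined under a doubling condition on the growth.

Several ingredients are borrowed. The controller structure comes from [3], and growing the number of integrators appears in [9]. For fixed $n$, the gains are multiples of those of the expanding-memory polynomial filter [10]. The energy argument adapts the passivity of recursive least squares [11]. Recovery of entire functions from noisy data by polynomials of growing degree was studied in [12], [13] in the small-noise limit. The lower bounds use a change-of-measure argument familiar from change detection [14]. To our knowledge, the two thresholds and their attainment by distributed feedback are new.

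Section II formulates the problem. Section III treats single-integrator followers, and Sections IV and V give the high-order and discrete-time extensions. Section VI proves the lower bounds and the thresholds. Section VII concludes the paper.

**Notations:** $|\cdot|$ is the Euclidean norm or its induced matrix norm, and $\|f\|_{[a,b]}^2=\int_a^b|f|^2$. We write $\log^+R=\max\{0,\log R\}$. Control starts at $t=1$. The operator $\mathfrak D$ is differentiation, and $\mathfrak D^{-1}f(t)=\int_1^tf$. The distance from a point to a set is $\operatorname{dis}(\cdot,\cdot)$. The letter $C$ denotes constants independent of time and of the noise signal.

## II. Preliminaries & Problem Formulation

Let $\mathcal M=\{1,\dots,M\}$ be the leaders and $\mathcal N=\{M+1,\dots,M+N\}$ the followers. The weight $\alpha_{ij}\ge0$ is positive exactly when there is an edge from $j$ to $i$. Leaders have no incoming edges, so the Laplacian is

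$$\begin{bmatrix}0&0\\L_1&L_2\end{bmatrix},\qquad L_2\in\mathbb R^{N\times N}.$$

Agent $i$ has position $x_i(t)\in\mathbb R^p$. Follower $i$ starts from an arbitrary deterministic state and obeys

$$\mathfrak D^{m_i}x_i=u_i+\delta_i,\qquad m_i\ge1,\tag{1}$$

where $u_i$ is the input and $\delta_i$ is the disturbance. Two assumptions are in force throughout.

**(A1)** Every follower is reachable from some leader by a directed path.

**(A2)** Follower $i$ knows $t$ and $m_i$, and measures

$$y_i=\sum_{j\in\mathcal M\cup\mathcal N}\alpha_{ij}(x_j-x_i)+w_i .$$

The stacked noise $w$ is Gaussian white noise of intensity $Q\succeq0$. That is, $w\,dt=dW$ for a Brownian motion $W$ with covariance $Q$ per unit time. The case $Q=0$ is allowed.

**Lemma 1** ([15]; [16, Ch. 6, Theorem 2.3]). *Under (A1), $L_2$ is a nonsingular M-matrix, and $-L_2^{-1}L_1$ is nonnegative with unit row sums. There is a positive diagonal matrix $\Omega=\operatorname{diag}(\omega_i)$ for which $\Omega L_2+L_2^T\Omega$ is positive definite.*

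Scale $\Omega$ so that

$$\Omega L_2+L_2^T\Omega\succeq3I_N,\qquad\text{and put}\quad g^*=\max_i\omega_i.\tag{2}$$

Let $x_i^*=\sum_{j\in\mathcal M}(-L_2^{-1}L_1)_{ij}x_j$ and $\tilde x_i=x_i-x_i^*$. The point $x_i^*(t)$ lies in the convex hull $co_L(t)$ of the leaders, so $\operatorname{dis}(x_i,co_L)\le|\tilde x_i|$. Our algorithms act on each coordinate separately, and we take $p=1$ in their analysis. Then

$$y=-L_2\tilde x+w.\tag{3}$$

**Definition 1.** Containment is achieved *in mean square* if $\mathbb E\operatorname{dis}(x_i(t),co_L(t))^2\to0$ for all $i\in\mathcal N$. It is achieved *almost surely* if $\operatorname{dis}(x_i(t),co_L(t))\to0$ with probability one for all $i\in\mathcal N$.

**Definition 2.** An *envelope* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that is convex in $\log R$ and satisfies $\varphi(R)\ge\log^+R$. The class $\mathcal E_\varphi$ consists of the entire functions $f$, real on the real axis, with

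$$\|f\|_\varphi=\sup_{z\in\mathbb C}|f(z)|e^{-\varphi(|z|)}<\infty .$$

The *effective degree* of $\varphi$ is

$$\nu(t)=\inf_{R>t}\frac{\varphi(R)}{\log(R/t)},\qquad t\ge1.\tag{4}$$

The function $\nu$ is nondecreasing and satisfies $1\le\nu(t)\le\varphi(et)$. By Hadamard's three-circles theorem, every real entire function belongs to some $\mathcal E_\varphi$. Two examples are used below.

- For $\varphi=d\log^+R$ with an integer $d\ge1$, the class consists of the polynomials of degree at most $d$, and $\nu\equiv d$. This covers the signals of [3].
- For $\varphi=\sigma R^\rho+\log^+R$ with $\sigma,\rho>0$, we have $\nu(t)=\Theta(t^\rho)$. The class contains all real entire functions of order below $\rho$, and those of order $\rho$ and type below $\sigma$. For instance, $\sum_k t^k/(3k)!$ has order $1/3$, and none of its derivatives is bounded.

Lemmas 2 and 4 below are proved in the Appendix.

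**Lemma 2.** *Let $\Lambda(t)$ be $\sqrt t$ or $\sqrt{t/\log t}$. Then $\nu=o(\Lambda)$ if and only if $\varphi=o(\Lambda)$.*

**Lemma 3.** *Let all leaders' trajectories and disturbances belong to $\mathcal E_\varphi$, and put $A=\max_{j\in\mathcal M}\|x_j\|_\varphi+\max_{i\in\mathcal N}\|\delta_i\|_\varphi$. Then*

$$\tilde x_i=\mathfrak D^{-m_i}u_i-r_i,\qquad r_i=\sum_{j\ge0}r_{ij},\tag{5}$$

*where $r_{ij}$ is a polynomial of degree at most $j$ that does not depend on the inputs. If $t\ge1$ and $j>(m_i+2)\nu(2t)$, then*

$$\max_{0\le s\le t}|r_{ij}(s)|\le\frac{A2^{-j}}t,\qquad|r_{ij}'(t)|\le\frac{Aj2^{-j}}t.\tag{6}$$

*Proof.* Write $m=m_i$. By (1), $r_i=x_i^*-\mathfrak D^{-m}\delta_i-\pi_i$, where $\pi_i$ is a polynomial of degree below $m$ fixed by the initial state. Expand $x_i^*(z)=\sum a_jz^j$ and $z^m\delta_i(z)=\sum b_jz^j$. For $j<m$, let $r_{ij}$ be the term of degree $j$ in $x_i^*-\pi_i$. For $j\ge m$, let

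$$r_{ij}(s)=a_js^j-b_j\mathfrak D^{-m}s^{j-m}.$$

Each application of $\mathfrak D^{-1}$ multiplies the maximum modulus on $[0,t]$ by at most $t$. For $j\ge m$, the two quantities in (6) are therefore at most $(|a_j|+|b_j|)t^j$ and $j(|a_j|+|b_j|)t^j$.

If $j>(m+2)\nu(2t)$, then $j>m$, and (4) gives an $R>2t$ with $j\log(R/2t)>(m+2)\varphi(R)$. Cauchy's estimate and $R\le e^{\varphi(R)}$ yield

$$(|a_j|+|b_j|)(2t)^j\le Ae^{(m+1)\varphi(R)}(2t/R)^j\le Ae^{-\varphi(R)}\le A/t.\qquad\blacksquare$$

For an integer $n\ge0$, put $c_{nl}=0$ for $l>n$, and define

$$c_{nl}=\frac{(n+1)(n+l+1)!}{(l+1)!\,(n-l)!}\quad(0\le l\le n),\qquad K_{n,t}(s)=\sum_{l=0}^n\frac{c_{nl}}{t^{l+1}}\frac{(s-t)^l}{l!}.\tag{7}$$

**Lemma 4.** *Let $\theta=(n+1)^2/t$, and let $P_k$ be the Legendre polynomials. Then*

$$K_{n,t}(s)=\sum_{k=0}^n\frac{2k+1}tP_k\Big(\frac{2s}t-1\Big),\qquad K_{n,t}(t)=\|K_{n,t}\|_{[0,t]}^2=\theta,\qquad\frac{c_{nl}}{t^{l+1}}\le\frac{\theta^{l+1}}{(l+1)!}.$$

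*Every polynomial $q$ of degree at most $n$ satisfies*

$$\int_0^tK_{n,t}\,q=q(t),\qquad q(t)^2\le\theta\|q\|_{[0,t]}^2,\qquad q'(t)^2\le\theta^3\|q\|_{[0,t]}^2.$$

## III. Containment Control of Single-Integrator MASs in Continuous-Time Domain

Follower $i$ selects a *schedule*, which is a pair of integer-valued, nondecreasing, right-continuous functions $n_i(t)\ge0$ and $g_i(t)\ge1$. Different followers may use different schedules. The gains are

$$\kappa_{il}(t)=\frac{g_i(t)\,c_{n_i(t),l}}{t^{l+1}},\qquad\text{so that}\quad\kappa_{i0}(t)=\frac{g_i(t)(n_i(t)+1)^2}t.\tag{8}$$

For example, while $n_i=2$ they equal $9g_i/t$, $36g_i/t^2$ and $60g_i/t^3$. Put $\kappa(t)=\max_i\kappa_{i0}(t)$. For $m_i=1$, the $PI^{n(t)}$-type algorithm is

$$u_i=\sum_{l=0}^{n_i(t)}\mathfrak D^{-l}(\kappa_{il}\,y_i).\tag{9}$$

The gains sit inside the integrals, and each new integral term starts from zero. The schedules are required to satisfy

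$$g_i(t)\ge g^*\quad\text{and}\quad n_i(t)\ge(m_i+2)\nu(2t)\qquad\text{for all }i\in\mathcal N\text{ and all large }t.\tag{10}$$

If $g_i(t)\to\infty$, however slowly, the first inequality holds on every graph satisfying (A1).

**Theorem 1.** *Let $m_i=1$ for all $i$, and let all leaders' trajectories and disturbances belong to $\mathcal E_\varphi$. Apply (9) with schedules satisfying (10).*

*(a) For all $i\in\mathcal N$ and $t\ge1$,*

$$\mathbb E|x_i(t)-x_i^*(t)|^2\le C\,\frac{g_i(t)(n_i(t)+1)^2}t.\tag{11}$$

*For a fixed graph, envelope, noise intensity and schedules, $C$ depends only on bounds for $A$ and the initial states. In particular, $\kappa(t)\to0$ gives mean square containment.*

*(b) If $\kappa(t)\log t\to0$, containment is achieved almost surely.*

The proof regards the memory of each controller as a polynomial. For a deterministic, locally square integrable signal $y$, define

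$$\xi_{i,t}(s)=\int_1^tg_i(\tau)K_{n_i(\tau),\tau}(s)\,y_i(\tau)\,d\tau,\qquad q_{i,t}=\xi_{i,t}-\sum_{j\le n_i(t)}r_{ij}.$$

Both are polynomials in $s$ of degree at most $n_i(t)$, and primes on them denote derivatives in $s$. Put

$$v_i(t)=q_{i,t}(t),\qquad\bar r_i(t)=\sum_{j>n_i(t)}r_{ij}(t),\qquad V(t)=\sum_{i\in\mathcal N}\frac{\omega_i}{g_i(t)}\|q_{i,t}\|_{[0,t]}^2.$$

Let $t_0$ be any time from which the inequalities in (10) hold. Lemmas 3 and 4 give

$$v_i(t)^2\le\kappa_{i0}(t)V(t)/\omega_i,\qquad|\bar r_i(t)|\le A/t\qquad(t\ge t_0).\tag{12}$$

These definitions and the next lemma apply to arbitrary orders $m_i$.

**Lemma 5.** *If $y=-L_2v+f$ on $[t_0,T]$, then*

$$\sqrt{V(T)}+\|y\|_{[t_0,T]}\le C_0\Big(\sqrt{V(t_0)}+A+\|f\|_{[t_0,T]}\Big),\tag{13}$$

*where $C_0$ depends only on $L_2$ and $\Omega$.*

*Proof.* The schedules have finitely many jumps in $[t_0,T]$. Between jumps, the reproducing property in Lemma 4 gives

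$$\frac d{dt}\|q_{i,t}\|_{[0,t]}^2=v_i^2+2g_iy_i\int_0^tK_{n_i,t}\,q_{i,t}=v_i^2+2g_iv_iy_i$$

almost everywhere. Since $\omega_i\le g_i$, it follows from (2) that

$$\dot V\le|v|^2+2v^T\Omega y\le-2|v|^2+2v^T\Omega f\le-|v|^2+|\Omega f|^2.\tag{14}$$

A jump of $g_i$ cannot increase $V$. A jump of $n_i$ at $\tau>t_0$ subtracts from $q_{i,\tau}$ the polynomials $r_{ij}$ with $n_i(\tau-)<j\le n_i(\tau)$. Letting $t\uparrow\tau$ in (6) shows that $\|r_{ij}\|_{[0,\tau]}\le A2^{-j}$ for these $j$. Each pair $(i,j)$ occurs at most once. Hence the upward jumps of $\sqrt V$ add up to at most $A\sum_i\sqrt{\omega_i}$.

Now let

$$U(t)=V(t)+\|v\|_{[t_0,t]}^2+\|\Omega f\|_{[t,T]}^2 .$$

By (14), $U$ is nonincreasing between jumps. An upward jump of $\sqrt U$ is no larger than that of $\sqrt V$. Therefore

$$\big(V(T)+\|v\|_{[t_0,T]}^2\big)^{1/2}\le\sqrt{V(t_0)}+\|\Omega f\|_{[t_0,T]}+A\sum_i\sqrt{\omega_i}.$$

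Together with $y=-L_2v+f$, this proves (13). $\blacksquare$

*Proof of Theorem 1.* **Step 1: deterministic noise.** Let $w$ first be any locally square integrable function. Cauchy's formula for repeated integrals and (7) give

$$\mathfrak D^{-1}u_i(t)=\int_1^t\sum_l\kappa_{il}(\tau)\frac{(t-\tau)^l}{l!}y_i(\tau)\,d\tau=\xi_{i,t}(t).$$

By (5) and (3), $\tilde x=v-\bar r$ and $y=-L_2v+L_2\bar r+w$.

On every bounded interval, the closed loop is a finite-dimensional linear system with bounded coefficients. Hence $\sqrt{V(t_0)}\le C(1+\|w\|_{[1,t_0]})$. By (12), $\bar r$ is square integrable on $[t_0,\infty)$. Lemma 5 then gives

$$\sqrt{V(t)}\le C(1+\|w\|_{[1,t]})\qquad(t\ge t_0).$$

Using (12) and $\kappa_{i0}(t)\ge1/t$, we obtain

$$|\tilde x_i(t)|\le C\sqrt{\kappa_{i0}(t)}\,\big(1+\|w\|_{[1,t]}\big).\tag{15}$$

After enlarging $C$, this also holds on $[1,t_0]$. The trajectories, disturbances and initial states enter $C$ only through the bounds stated in (a).

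**Step 2: white noise.** Fix $t$. By variation of constants,

$$\tilde x_i(t)=\mu+\int_1^th(s)^Tw(s)\,ds,$$

where $\mu$ and the bounded function $h$ do not depend on $w$. Taking $w=0$ in (15) gives $|\mu|\le C\sqrt{\kappa_{i0}(t)}$. Taking $w=\lambda h$ and letting $\lambda\to\infty$ gives $\|h\|_{[1,t]}\le C\sqrt{\kappa_{i0}(t)}$.

The noise is additive, so under white noise the same formula holds with $dW$ in place of $w\,ds$. Thus $\tilde x_i(t)$ is Gaussian, and the Itô isometry gives

$$\mathbb E\tilde x_i(t)^2\le\mu^2+|Q|\,\|h\|_{[1,t]}^2\le C\kappa_{i0}(t).$$

This proves (a).

**Step 3: almost sure convergence.** We have $d\tilde x_i=\Delta_i\,dt+\kappa_{i0}\,dW_i$, where

$$\Delta_i(t)=q_{i,t}'(t)-\sum_{j>n_i(t)}r_{ij}'(t)-\kappa_{i0}(t)(L_2\tilde x(t))_i.$$

Take $t$ so large that $t\ge t_0$ and $\kappa(t)\le1$. For deterministic $w$, Lemma 4, (6) and Step 1 give $|\Delta_i(t)|\le C\sqrt{\kappa(t)}(1+\|w\|_{[1,t]})$. Since $\Delta_i(t)$ is an affine function of the closed-loop state, Step 2 applies to it. Under white noise it is therefore Gaussian, with $\mathbb E\Delta_i(t)^2\le C\kappa(t)$.

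For a large integer $k$, let $\varepsilon_k=\sup_{[k,k+1]}\kappa$ and $S_k=\sup_{[k,k+1]}|\tilde x_i|$. Then

$$S_k\le|\tilde x_i(k)|+\int_k^{k+1}|\Delta_i|\,dt+\sup_{k\le t\le k+1}\Big|\int_k^t\kappa_{i0}\,dW_i\Big|.$$

Every Gaussian variable $X$ satisfies $(\mathbb E|X|^a)^{1/a}\le2\sqrt{a\,\mathbb EX^2}$ for $a\ge2$. By Minkowski's and Doob's inequalities, $(\mathbb ES_k^a)^{1/a}\le C\sqrt{a\varepsilon_k}$, with $C$ independent of $a$ and $k$. Markov's inequality with $a=2\log k$ gives

$$\mathbb P\big(S_k>eC\sqrt{2\varepsilon_k\log k}\big)\le k^{-2}.$$

Since $\varepsilon_k\log k\to0$, the Borel–Cantelli lemma proves (b). $\blacksquare$

*Remark 1.* For polynomial leaders and disturbances of any degrees, $\nu$ is constant, so (10) holds whenever $n_i,g_i\to\infty$. The bound (11) can then be made as close to $1/t$ as desired. The conclusion of [3, Theorem 1] thus holds without knowledge of the degree or the spectrum, without the restriction on the disturbance degree, and in the presence of noise. In exchange, the gains vary with time, and we do not obtain the exponential convergence that [3] has in the noise-free case.

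## IV. Extensions to Followers with Different High-Order Dynamics

For $m_i\ge2$, the algorithm of [3] contains derivatives of $y_i$, which cannot be formed in white noise. Here a local filter replaces the proportional and derivative terms.

Let $E_i$ be the $m_i\times m_i$ matrix with ones on the superdiagonal and zeros elsewhere. Put

$$F_i=(0,\dots,0,1)^T,\qquad G_i=\Big(\tbinom{m_i}0,\dots,\tbinom{m_i}{m_i-1}\Big),\qquad H_i=E_i-F_iG_i .$$

The characteristic polynomial of $H_i$ is $(s+1)^{m_i}$. With the gains (8), the algorithm is

$$\begin{aligned}u_i&=G_i\eta_i+\sum_{l=m_i}^{n_i(t)}\mathfrak D^{m_i-l-1}(\kappa_{il}\,y_i),\\ \mathfrak D\eta_i&=H_i\eta_i+(\kappa_{i0},\dots,\kappa_{i,m_i-1})^Ty_i,\qquad\eta_i(1)=0.\end{aligned}\tag{16}$$

All powers of $\mathfrak D$ in $u_i$ are negative, so the input is continuous in time.

**Theorem 2.** *Let the orders $m_i\ge1$ be arbitrary, and let all leaders' trajectories and disturbances belong to $\mathcal E_\varphi$. Apply (16) with schedules satisfying (10) and $\kappa(t)\to0$. Then conclusions (a) and (b) of Theorem 1 hold.*

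*Proof.* Start again with deterministic $w$. The variables $z_{il}(t)=\xi_{i,t}^{(l)}(t)$ vanish at $t=1$, vanish for $l>n_i(t)$, and satisfy

$$\mathfrak Dz_{il}=z_{i,l+1}+\kappa_{il}y_i.\tag{17}$$

Hence the sum in (16) equals $z_{i,m_i}$. Put $\zeta_i=(z_{i0},\dots,z_{i,m_i-1})^T-\eta_i$. Subtracting the filter equation from (17) gives

$$\mathfrak D\zeta_i=E_i\zeta_i+F_iu_i,\qquad\zeta_i(1)=0.$$

The first entry of $\zeta_i$ is therefore $\mathfrak D^{-m_i}u_i$. If $\bar\eta$ collects the first entries of the vectors $\eta_i$, then (5) and (3) give

$$\tilde x=v-\bar r-\bar\eta,\qquad y=-L_2v+L_2(\bar r+\bar\eta)+w.\tag{18}$$

By Lemma 4, $\kappa_{il}\le\kappa_{i0}^{l+1}$. Also, $|e^{H_it}|\le Ce^{-t/2}$. Suppose that $\varepsilon=\sup_{t\ge t_0}\kappa(t)\le1$. Young's convolution inequality gives

$$\|\eta\|_{[t_0,T]}\le C_1\big(|\eta(t_0)|+\varepsilon\|y\|_{[t_0,T]}\big),$$

where $C_1$ depends only on the orders. Neither $C_0$ nor $C_1$ depends on $t_0$. We may thus choose $t_0$ so large that $C_0C_1|L_2|\varepsilon\le1/2$. Apply Lemma 5 to (18), absorb the term containing $\|y\|$ into the left side, and treat $[1,t_0]$ as in Step 1. The result is

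$$\sqrt{V(t)}+\|y\|_{[1,t]}\le C\big(1+\|w\|_{[1,t]}\big)\qquad(t\ge t_0).$$

The function $\kappa_{i0}$ is bounded, so $\kappa_{il}\le C\kappa_{i0}$ for $l<m_i$. Since $t\kappa_{i0}(t)$ is nondecreasing, $\kappa_{i0}(s)\le(1+t-s)\kappa_{i0}(t)$ for $1\le s\le t$. By the Cauchy–Schwarz inequality,

$$|\eta_i(t)|\le C\int_1^te^{-(t-s)/2}\kappa_{i0}(s)|y_i(s)|\,ds\le C\kappa_{i0}(t)\big(1+\|w\|_{[1,t]}\big).$$

Together with (12) and (18), this proves (15). Step 2 then gives (a).

Finally, the terms $\kappa_{i0}y_i$ cancel in the derivative of $\tilde x_i$:

$$\mathfrak D\tilde x_i=q_{i,t}'(t)-\sum_{j>n_i(t)}r_{ij}'(t)-(1,0,\dots,0)H_i\eta_i.$$

For large $t$, the right side is bounded in modulus by $C\sqrt{\kappa(t)}(1+\|w\|_{[1,t]})$. Step 3, without its stochastic integral, gives (b). $\blacksquare$

**Corollary 1.** *Let every follower apply (16) with*

$$n_i(t)=\Big\lfloor\frac{\sqrt t}{2+\log t}\Big\rfloor,\qquad g_i(t)=\big\lfloor\sqrt{1+\log t}\big\rfloor.$$

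*Containment is then achieved in mean square and almost surely, for every graph satisfying (A1), every $Q$, all orders $m_i$, and all entire leaders' trajectories and disturbances of order below $1/2$.*

*Proof.* These finitely many functions lie in $\mathcal E_\varphi$ for $\varphi=R^\rho+\log^+R$ with some $\rho<1/2$. Hence $\nu(t)=O(t^\rho)$, and (10) holds. Moreover, $\kappa(t)=O((\log t)^{-3/2})$. $\blacksquare$

## V. Extensions to the Discrete-Time Domain

In this section time takes the values $k=1,2,\dots$, and

$$\mathfrak Df[k]=f[k+1]-f[k],\qquad\mathfrak D^{-1}f[k]=\sum_{\tau=1}^{k-1}f[\tau].$$

The leaders' trajectories and the disturbances are samples of functions in $\mathcal E_\varphi$. The noise vectors $w[k]$ are independent, centered and Gaussian with covariance $Q$. Equations (1), (9) and (16) keep their form, with the gains

$$\kappa_{il}[k]=\frac{g_i(k)\,c_{n_i(k),l}}{(k)_{l+1}},\qquad(k)_{l+1}=k(k+1)\cdots(k+l).\tag{19}$$

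The gain $\kappa_{i0}$ is unchanged. Write $\|q\|_k^2=\sum_{s=1}^kq(s)^2$, and define

$$\hat K_{n,k}(s)=\sum_{l=0}^n\frac{c_{nl}}{(k)_{l+1}}\binom{s-k-1}l.$$

The following lemma is proved in the Appendix.

**Lemma 6.** *Every polynomial $q$ of degree at most $n$ satisfies $\sum_{s=1}^k\hat K_{n,k}(s)q(s)=q(k)$. If $\theta=(n+1)^2/k\le1$, then $\|\hat K_{n,k}\|_k^2\le2\theta$.*

**Theorem 3.** *In the discrete-time setting, let the schedules satisfy (10) and $\kappa(k)\to0$. With the gains (19), conclusions (a) and (b) of Theorem 1 hold for (9) if all $m_i=1$, and for (16) with arbitrary orders.*

*Proof.* The operator $\mathfrak D^{-1}$ still raises the degree of a polynomial by one, and it multiplies the maximum modulus on $\{1,\dots,k\}$ by at most $k$. Hence (5) and the first bound in (6) hold at positive integer arguments, by the same proof.

Let $w$ be deterministic, and put

$$\xi_{i,k}=\sum_{\tau<k}g_i(\tau)\hat K_{n_i(\tau),\tau}\,y_i[\tau].$$

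Define $q_{i,k}$, $v_i$ and $\bar r_i$ as before, and let $V[k]=\sum_i\omega_i\|q_{i,k}\|_{k-1}^2/g_i(k)$. Since $(\mathfrak D^l\hat K_{n,k})(k+1)=c_{nl}/(k)_{l+1}$, the variables $z_{il}[k]=(\mathfrak D^l\xi_{i,k})(k)$ satisfy (17). Therefore (18) holds under (16). Under (9) we have $u_i=\mathfrak Dz_{i0}$, so (18) holds with $\bar\eta=0$. In both cases write $y=-L_2v+f$.

Let $q_i^+=q_{i,k}+g_i\hat K_{n_i,k}\,y_i[k]$, with the schedules evaluated at $k$. For large $k$, Lemma 6 gives

$$\frac{\|q_i^+\|_k^2}{g_i}\le\frac{\|q_{i,k}\|_{k-1}^2+v_i^2}{g_i}+2v_iy_i+2\kappa_{i0}y_i^2.$$

Multiply by $\omega_i$, sum over $i$, and argue as in (14). Since $\kappa(k)\to0$, for all large $k$ we get

$$\sum_i\frac{\omega_i}{g_i}\|q_i^+\|_k^2\le V[k]-|v|^2+|\Omega f|^2+2g^*\kappa|y|^2\le V[k]-\tfrac12|v|^2+C|f|^2,$$

where $C$ depends only on $L_2$ and $\Omega$. Updating the schedules from $k$ to $k+1$ turns the left side into $V[k+1]$. By (6), this raises its square root by at most

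$$A\sum_i\sqrt{\omega_i}\sum_{n_i(k)<j\le n_i(k+1)}2^{-j}.$$

The argument of Lemma 5 now gives (13) for large $t_0$, with sums in place of integrals and $V[T+1]$ in place of $V(T)$.

Next, put $\theta=(n_i+1)^2/k$. Lemma 6 and the Cauchy–Schwarz inequality give $v_i^2\le2\theta(\|q_{i,k}\|_{k-1}^2+v_i^2)$. Once $\theta\le1/4$, this yields $v_i^2\le4\kappa_{i0}V[k]/\omega_i$, which replaces the first bound in (12).

The matrix $I+H_i$ is nilpotent, and $\kappa_{il}\le\kappa_{i0}^{l+1}$ still holds. So both estimates of $\eta$ in the proof of Theorem 2 remain valid, and (15) follows in the same way. Step 2 proves (a) and shows that $\tilde x_i[k]$ is Gaussian. Step 3 with $S_k=|\tilde x_i[k]|$ proves (b). $\blacksquare$

## VI. Limits of Containment Control with Measurement Noises

We return to continuous time and assume $Q\succ0$. Fix any graph satisfying (A1), the orders and the initial states. Let the disturbances vanish, and let all leaders move along $f(t)\mathbf e_1$, where $f$ is scalar and $\mathbf e_1=(1,0,\dots,0)^T\in\mathbb R^p$. With $x_F$ the stacked positions of the followers and $\gamma=(L_2\mathbf 1_N)\otimes\mathbf e_1\neq0$, the measurements satisfy

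$$y\,dt=-(L_2\otimes I_p)x_F\,dt+dZ,\qquad dZ=\gamma f\,dt+dW,\quad Z(1)=0.$$

Thus $f$ acts on the closed loop only through $Z$.

An algorithm is called *admissible* if $x_F(t)$ is a measurable function, the same for every $f$, of $\{Z(s):s\le t\}$ and an independent random seed. This only says that the closed loop is causal and well posed. The algorithm may be nonlinear and centralized, and it may know everything except $f$ and the noise realization. Both (9) and (16) are admissible.

**Theorem 4.** *Let $Q\succ0$. For every envelope $\varphi$, every admissible algorithm and every follower $i$, the following statements hold.*

*(a) There is a $c>0$, depending only on the graph and $Q$, such that for all $t\ge12$,*

$$\sup_{\|f\|_\varphi\le1}\mathbb E\operatorname{dis}(x_i(t),co_L(t))^2\ge c\,\frac{\nu(t/12)^2}t.$$

*(b) If $\varphi(R)$ is not $o(\sqrt R)$, there is an $f$ with $\|f\|_\varphi\le1$ for which $\operatorname{dis}(x_i(t),co_L(t))$ does not tend to zero in probability.*

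*(c) If $\varphi(R)$ is not $o(\sqrt{R/\log R})$, there is an $f$ with $\|f\|_\varphi\le1$ for which, with positive probability, $\operatorname{dis}(x_i(t),co_L(t))$ does not tend to zero.*

Let $x(t)$ be the first coordinate of $x_i(t)$, so that $\operatorname{dis}(x_i,co_L)\ge|x-f|$. Let $\mathbb P_f$ be the joint law of $Z$ and the seed, and put $\beta=\gamma^TQ^{-1}\gamma$. By the Cameron–Martin formula, the density of $\mathbb P_f$ with respect to $\mathbb P_h$ up to time $t$ has second moment $\exp(\beta\|f-h\|_{[1,t]}^2)$ under $\mathbb P_h$. The Cauchy–Schwarz inequality then gives, for every event $B$ determined by time $t$,

$$\mathbb P_f(B)^2\le\mathbb P_h(B)\exp\big(\beta\|f-h\|_{[0,t]}^2\big).\tag{20}$$

**Lemma 7.** *Let $T\ge1$, $\ell=\lfloor\nu(T)/2\rfloor$, $J\in\{1,\dots,\ell+1\}$ and $a>0$ satisfy*

$$36\beta a^2T\le(\ell+1)^2\log(2J).\tag{21}$$

*There are times $12T=t_1<\dots<t_J\le36T$ with the following property. For every real polynomial $h$, some real polynomial $f$ satisfies*

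$$\|f-h\|_\varphi\le a4^{-\ell},\qquad\mathbb P_f\Big(\max_{j\le J}|x(t_j)-f(t_j)|\ge\frac a3\Big)\ge\frac18.\tag{22}$$

*Proof.* For $t\ge12T$, define

$$\psi_t(z)=\Big(\frac zt\Big)^\ell\frac{K_{\ell,t}(z)}{K_{\ell,t}(t)}.$$

By Lemma 4, the last quotient is a convex combination of $P_k(2z/t-1)$, $k\le\ell$. Since $|P_k|\le1$ on $[-1,1]$,

$$\psi_t(t)=1,\qquad|\psi_t(s)|\le(s/t)^\ell\quad(0\le s\le t),\qquad\|\psi_t\|_{[0,t]}^2\le\frac t{(\ell+1)^2}.\tag{23}$$

Laplace's integral for $P_k$ [17] gives $|P_k(\zeta)|\le(|\zeta|+|\zeta^2-1|^{1/2})^k$, which is at most $3^k$ for $|\zeta|\le7/6$. Hence $|\psi_t(z)|\le12^{-\ell}3^\ell=4^{-\ell}$ for $|z|\le T$. The degree of $\psi_t$ is at most $2\ell\le\nu(T)$. For $|z|>T$, the maximum principle applied to $\psi_t(z)/z^{2\ell}$, together with (4), gives

$$|\psi_t(z)|\le4^{-\ell}(|z|/T)^{2\ell}\le4^{-\ell}e^{\varphi(|z|)}.$$

Thus $\|\psi_t\|_\varphi\le4^{-\ell}$.

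Put $t_1=12T$ and $t_j=3^{(j-1)/\ell}t_1$ for $2\le j\le J$, and let $f_j=h+a\psi_{t_j}$. By (23) and (21),

$$(f_j-h)(t_j)=a,\qquad|(f_j-h)(t_k)|\le\frac a3\quad(k<j),\qquad\beta\|f_j-h\|_{[0,t_j]}^2\le\log(2J).$$

If some $f_j$ satisfies (22), the proof is complete. Suppose that none does. Let $B_j$ be the event that $j$ is the first index with $x(t_j)-h(t_j)>2a/3$. This event is determined by time $t_j$, and it occurs whenever $|x(t_k)-f_j(t_k)|<a/3$ for all $k$. Hence $\mathbb P_{f_j}(B_j)\ge1/2$, and (20) gives $\mathbb P_h(B_j)\ge1/(8J)$. The events $B_j$ are disjoint, so $f=h$ satisfies (22). $\blacksquare$

*Proof of Theorem 4.* For (a), apply Lemma 7 with $T=t/12$, $J=1$, $h=0$ and

$$a=\frac{c_1(\ell+1)}{\sqrt T},\qquad c_1=\min\Big\{1,\sqrt{\frac{\log2}{36\beta}}\Big\}.$$

Then $\|f\|_\varphi\le(\ell+1)4^{-\ell}\le1$, and the mean square error at $t_1=t$ is at least $a^2/72$. Since $\ell+1\ge\nu(T)/2$, this proves (a).

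In case (b), Lemma 2 gives a $c_2>0$ and a sequence $T\to\infty$ along which $\nu(T)^2\ge c_2T$. We take $J=1$. In case (c), it gives a sequence along which $\nu(T)^2\ge c_2T/\log T$. We take $J=\ell+1$, so that $\log(2J)\ge\log\nu(T)\ge\frac13\log T$ for large $T$ in the sequence. In both cases $\ell\to\infty$, and one fixed $a>0$ satisfies (21) for all large terms of the sequence.

Choose such terms $T_1<T_2<\cdots$, with corresponding values $\ell_k$, growing so fast that $\sum_ka4^{-\ell_k}\le1$ and

$$\varepsilon_k:=e^{\varphi(36T_k)}\sum_{j>k}a4^{-\ell_j}\quad\text{satisfies}\quad\varepsilon_k\le\frac a6,\qquad36\beta T_k\varepsilon_k^2\le\log2.$$

Put $h_0=0$, and obtain $h_k$ from $h_{k-1}$ by Lemma 7 with $T=T_k$. Let $\Gamma_k$ be the event in (22) at stage $k$. It is determined by time $36T_k$, and $\mathbb P_{h_k}(\Gamma_k)\ge1/8$.

The polynomials $h_k$ converge locally uniformly to an entire function $f$ with $\|f\|_\varphi\le1$. Moreover, $|f-h_k|\le\varepsilon_k$ on $[0,36T_k]$. By (20),

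$$\mathbb P_f(\Gamma_k)\ge\tfrac12\mathbb P_{h_k}(\Gamma_k)^2\ge\tfrac1{128}.$$

On $\Gamma_k$ we have $|x-f|\ge a/6$ at one of the times of stage $k$. In case (b) that time is $12T_k$, so convergence in probability fails. In case (c), Fatou's lemma shows that infinitely many $\Gamma_k$ occur with probability at least $1/128$. $\blacksquare$

The upper and lower bounds together give the main result.

**Theorem 5.** *Consider the continuous-time MAS (1) under (A1) and (A2), with $Q\succ0$, and let $\varphi$ be an envelope.*

*(a) Some admissible algorithm achieves mean square containment for all leaders' trajectories and disturbances in $\mathcal E_\varphi$ if and only if $\varphi(R)=o(\sqrt R)$.*

*(b) Some admissible algorithm achieves almost sure containment for all of them if and only if $\varphi(R)=o(\sqrt{R/\log R})$.*

*Whenever (a) or (b) is achievable, it is achieved by (16) with schedules depending only on $\varphi$ and the follower's own order.*

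*(c) Suppose that $\varphi(R)=o(\sqrt R)$ and $\nu(2t)=O(\nu(t))$. The optimal worst-case mean square containment error, over trajectories and disturbances with $\|\cdot\|_\varphi\le1$, is $\Theta(\nu(t)^2/t)$. Algorithm (16) attains this order with any constants $g_i\ge g^*$. Without knowledge of the graph, it loses only an arbitrarily slowly growing factor.*

*Proof.* Necessity in (a) and (b) is Theorem 4(b) and (c). For sufficiency, take

$$n_i(t)=\big\lceil(m_i+2)\,\nu(2\lfloor t\rfloor+2)\big\rceil.$$

Let $\varepsilon_i(t)$ be the supremum over $s\ge t$ of $(n_i(s)+1)^2/s$ in case (a), and of $(n_i(s)+1)^2(1+\log s)/s$ in case (b). By Lemma 2, $\varepsilon_i(t)$ decreases to zero. Put

$$g_i(t)=\big\lceil\varepsilon_i(\lfloor t\rfloor)^{-1/2}\big\rceil .$$

Then $g_i\to\infty$, so (10) holds. Also $\kappa(t)\to0$ in case (a), and $\kappa(t)\log t\to0$ in case (b). Theorem 2 applies.

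In (c), the same $n_i$ satisfies $n_i+1=O(\nu)$. For constant $g_i\ge g^*$, or for $g_i\to\infty$ slowly enough that $\kappa\to0$, Theorem 2 gives the error $O(g_i(t)\nu(t)^2/t)$. Since $\nu(t)=O(\nu(t/12))$, Theorem 4(a) gives the lower bound. $\blacksquare$

*Remark 2.* The optimal rate is $1/t$ for polynomials of bounded degree. For $\varphi=\sigma R^\rho+\log^+R$ with $\rho<1/2$, it is $t^{2\rho-1}$. At $\rho=1/2$, containment of the whole class is impossible for every $\sigma>0$, so the exponent in Corollary 1 cannot be improved. The thresholds concern classes defined by growth. They do not rule out tracking a smaller family with known structure, such as sinusoids of a given frequency.

## VII. Conclusions

The $PI^n$-type approach has been extended from polynomials of known degree to entire trajectories measured in Gaussian white noise. On fixed digraphs satisfying (A1), the resulting linear algorithm serves followers of arbitrary integral orders without communication or knowledge of the graph. In continuous time with nondegenerate noise, it achieves mean square or almost sure containment for every class $\mathcal E_\varphi$ for which any admissible algorithm does.

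The guarantees are asymptotic, and their constants depend on the graph. The number of integrators grows without bound unless the signals are polynomials with a known degree bound, and the optimal rate requires a known envelope. Data-driven schedules, switching topologies and discrete-time lower bounds are not treated here.

## Appendix

*Proof of Lemma 2.* If $\varphi=o(\Lambda)$, then $\nu(t)\le\varphi(et)=o(\Lambda(t))$. Conversely, convexity in $\log R$ gives, for $R>t$,

$$\varphi(R)\ge\varphi(R)-\varphi(t)\ge\big(\varphi(t)-\varphi(t/e)\big)\log(R/t).$$

Hence $\varphi(t)\le\varphi(t/e)+\nu(t)$. Note that $\Lambda(t/e)/\Lambda(t)\to e^{-1/2}<0.7$. If $\nu=o(\Lambda)$, the function $\chi=\varphi/\Lambda$ therefore satisfies $\chi(t)\le0.7\chi(t/e)+o(1)$. Since $\chi$ is locally bounded on $[2,\infty)$, iteration gives $\chi(t)\to0$. $\blacksquare$

*Proof of Lemma 4.* The functions $\sqrt{(2k+1)/t}\,P_k(2s/t-1)$ are orthonormal on $[0,t]$, and

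$$P_k^{(l)}(1)=\frac{(k+l)!}{2^l\,l!\,(k-l)!}\qquad(l\le k);$$

see [17]. The $l$th derivative at $s=t$ of the Legendre sum in the lemma is thus

$$\frac1{t^{l+1}}\sum_{k=l}^n\frac{(2k+1)(k+l)!}{l!\,(k-l)!}.$$

The $k$th summand equals $c_{kl}-c_{k-1,l}$, with $c_{l-1,l}=0$, because $(k+1)(k+l+1)-k(k-l)=(2k+1)(l+1)$. The sum telescopes to $c_{nl}$, so the Legendre sum is $K_{n,t}$.

Orthonormality and $P_k(1)=1$ give the reproducing property, and hence $\|K_{n,t}\|_{[0,t]}^2=K_{n,t}(t)=\theta$. By the Cauchy–Schwarz inequality, $q(t)^2\le\theta\|q\|_{[0,t]}^2$ and

$$q'(t)^2\le\|q\|_{[0,t]}^2\sum_{k=0}^n\frac{2k+1}t\Big(\frac{k(k+1)}t\Big)^2\le\theta^3\|q\|_{[0,t]}^2.$$

Finally, $(n+l+1)!/(n-l)!=\prod_{j=-l}^l(n+1+j)\le(n+1)^{2l+1}$, which gives the bound on $c_{nl}$. $\blacksquare$

*Proof of Lemma 6.* It suffices to consider the basis $q(s)=\binom{k-s}a$, $0\le a\le n$. Put $j=k-s$, so that $\binom{s-k-1}l=(-1)^l\binom{j+l}l$. We have

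$$\sum_{j=0}^{k-1}\binom ja\binom{j+l}l=\binom{a+l}l\sum_{j=0}^{k-1}\binom{j+l}{a+l}=\binom{a+l}l\binom{k+l}{a+l+1}=\frac{(k)_{l+1}}{l!\,(a+l+1)}\binom{k-1}a.$$

Therefore

$$\sum_{s=1}^k\hat K_{n,k}(s)q(s)=\binom{k-1}a\sum_{l=0}^n\frac{(-1)^lc_{nl}}{l!\,(a+l+1)}=\binom{k-1}a\int_0^1(1-s)^aK_{n,1}(s)\,ds.$$

By Lemma 4, this equals $1$ for $a=0$ and $0$ otherwise, which is $q(k)$. Taking $q=\hat K_{n,k}$ gives, for $\theta\le1$,

$$\|\hat K_{n,k}\|_k^2=\hat K_{n,k}(k)\le\sum_{l=0}^n\frac{c_{nl}}{k^{l+1}}\le e^\theta-1\le2\theta.\qquad\blacksquare$$
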